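\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Does Momentum Change the Implicit Regularization of SGD?\\ A Tight Batch-Size Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear classification with an exponential tail, momentum does not change the direction selected by gradient descent. We ask whether momentum leaves generalization unchanged on smooth convex problems that admit a zero-loss solution. Consider multi-pass SGD with momentum $\beta$ (SGDM) on $n$ examples, with batch size $b$, smoothness $L$, and a learning rate satisfying $2\frac{1-\beta}{1+\beta}<\eta L<2$. We prove that its worst-case test loss is of order
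\[
\frac1b+\Big(\frac{b}{n\log n}\Big)^2
\]
for all $b\le n/\log^3n$, over a polynomial range of training times. In particular, there is a problem of nearly linear dimension on which gradient descent, SGD and full-batch momentum all drive the test loss to zero, while SGDM with $b=1$ has constant test loss at every step after $O(\log n)$ epochs. The upper bound does not need SGDM to be stable. It follows from a comparison with gradient descent that is uniform in time. The same comparison shows that full-batch momentum stays within a bounded distance of gradient descent on every smooth convex loss that is bounded below.
\end{abstract}

\section{Introduction}

When many parameters fit the training data, the optimizer decides which one is returned, and this choice determines the test loss. On separable data with an exponential-tailed loss, gradient descent (GD) selects the max-margin direction \cite{soudry}. Wang et al.\ \cite{wang} proved that gradient descent with momentum (GDM) and its stochastic version (SGDM) select the same direction. Their aim was to understand how momentum affects generalization, and their theorem suggests that it has no effect.

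That theorem concerns one family of losses and a fixed training set. For general smooth convex losses, Hardt, Recht and Singer \cite{hardt} raised the possibility that momentum harms generalization. Recently, Lei, Wang and Yuan \cite{leiwang} showed that SGDM generalizes like SGD when the learning rate is a small multiple of $(1-\beta)/L$. However, SGDM minimizes the training loss for every learning rate below $2/L$ (Lemma \ref{lem:regret}). For $\beta=0.9$ this range is about eighty times longer. This leaves the following question.

\begin{center}
\emph{At the learning rates where both methods fit the data, does SGDM generalize as well as SGD?}
\end{center}

The answer is no, and we determine the size of the failure up to constant factors. Put
\[
\eta_*=\frac{2(1-\beta)}{1+\beta},\qquad \Delta(n,b)=\frac1b+\Big(\frac{b}{n\log n}\Big)^2 .
\]

\begin{theorem}[informal]
Consider convex $L$-smooth losses, a fixed $\beta\in(0,1)$, and $\eta L<2$.
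\begin{itemize}
\item GDM stays within a bounded distance of GD on every such loss that is bounded below.
\item If a zero-loss solution exists and $\eta L>\eta_*$, the worst-case test loss of multi-pass SGDM is $\Theta(\Delta(n,b))$.
\item For small batches, on the problem that attains this rate, the test losses of GD, SGD and GDM all tend to zero.
\end{itemize}
\end{theorem}

\begin{table}[t]
\centering
\caption{Results on momentum, in the parametrization of Eq.~\eqref{eq:sgdm}. The last three rows assume a zero-loss solution and a suitable number of steps.}
\medskip
\small
\begin{tabular}{lllll}
\toprule
Method & Loss & Learning rate & Conclusion & Reference\\
\midrule
GDM, SGDM & exponential tail & small constant & max-margin direction & \cite{wang}\\
GDM & smooth convex & $\eta L<2$ & bounded distance to GD & Theorem \ref{thm:shadow}\\
\midrule
SGDM, $b=1$ & smooth convex & $\eta L\le\eta_*/(6-2\beta)$ & average test loss $O(1/n)$ & \cite{leiwang}, Remark \ref{rem:lr}\\
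SGDM & smooth convex & $\eta L<2$ & test loss $O(\Delta(n,b))$ & Theorem \ref{thm:upper}\\
SGDM & smooth convex & $\eta_*<\eta L<2$ & test loss $\Omega(\Delta(n,b))$ & Theorem \ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item We show that momentum and sampling noise together can change which minimizer is selected, on a problem where neither does harm alone. With a constant batch size, SGDM run to convergence has no vanishing worst-case guarantee. The batch size minimizing $\Delta$ is of order $(n\log n)^{2/3}$, and it gives test loss of order $(n\log n)^{-2/3}$.
\item We prove a matching generalization bound for every $\beta$ and every $\eta L<2$. Its main ingredient is a potential function that bounds the total future deviation of momentum from GD.
\end{itemize}

\textbf{Organization of This Paper.} Sections \ref{sec:related} and \ref{sec:prelim} give related work and the setting. Section \ref{sec:shadow} compares momentum with GD. Sections \ref{sec:upper} and \ref{sec:lower} give the upper and lower bounds, and Section \ref{sec:disc} discusses their scope. Complete proofs are in the appendix.

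\section{Further related works}\label{sec:related}

\textbf{Implicit Regularization of Momentum.} The margin results of \cite{wang} have counterparts for smooth homogeneous networks, under assumptions on the trajectory \cite{gronich}. For losses with other tails, the limit direction of GD depends on the loss \cite{ji}. SGDM and SGD are known to be close as the learning rate tends to zero \cite{yuan,marginal}. In particular nonconvex models, momentum can change the solution \cite{jelassi,papazov}. Our problems are convex and our learning rate is fixed.

\textbf{Stability of Momentum.} SGD is stable on smooth convex losses \cite{hardt}. When a zero-loss solution exists, this gives test loss $O(1/n)$ for the averaged iterate after order $n$ steps \cite{leiying}; see also \cite{sk}. Momentum methods are stable on quadratics \cite{chen}, whereas Nesterov's accelerated method can be exponentially unstable on general smooth convex losses \cite{attia}. Bounds on the stability of SGDM appear in \cite{ramezani,leiwang}. The works \cite{attia,leiwang} are the closest to ours. Instability alone does not imply a large test loss, and the instability in \cite{attia} involves no sampling noise.

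\textbf{Overfitting in Convex Problems.} Empirical minimizers can overfit \cite{sssss}, even in linear dimension \cite{feldman,burla}. On nonsmooth losses, so can GD \cite{amir,ssk,livni} and multi-pass SGD \cite{vansover}. We borrow two devices from this literature: penalties attached to nearly orthogonal code vectors \cite{feldman}, and recording the sample in the iterate \cite{ssk}. With smooth losses, reading this record produces only a tiny displacement. The new part of our construction is a convex amplifier, powered by sampling noise, that enlarges it.

\section{Preliminaries}\label{sec:prelim}

\textbf{Problem setting.} The sample $S=(z_1,\dots,z_n)$ is i.i.d. For $w\in\R^d$, the test and training losses are
\[
F(w)=\E_z\ell_z(w),\qquad F_S(w)=\frac1n\sum_{i=1}^n\ell_{z_i}(w).
\]

\textbf{Optimizer.} The batches $\mathcal B_t\subset[n]$ are uniform subsets of size $b$, independent of each other and of $S$. From a fixed $w_0$ and $m_{-1}=0$, SGDM performs
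\begin{equation}\label{eq:sgdm}
\hat g_t=\frac1b\sum_{i\in\mathcal B_t}\nabla\ell_{z_i}(w_t),\qquad m_t=\beta m_{t-1}+(1-\beta)\hat g_t,\qquad w_{t+1}=w_t-\eta m_t .
\end{equation}
This is the parametrization of \cite{wang}. SGD is the case $\beta=0$, GDM is the case $b=n$, and GD is both.

\textbf{Assumptions.} Our results on the test loss use two assumptions.

\begin{assumption}[Smooth Convex Loss]\label{as:smooth}
Every $\ell_z$ is nonnegative and convex, with an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Zero-Loss Solution]\label{as:real}
There is $w^*$ with $\|w_0-w^*\|\le R$ and $\ell_z(w^*)=0$ for all $z$.
\end{assumption}

Throughout, $\beta\in[0,1)$ and $\eta L\in(0,2)$ are fixed. The positive constants $c,C$, and those in $O$, $\Omega$ and $\Theta$, depend only on $\beta$ and $\eta L$. Logarithms are natural unless a base is shown.

\section{The implicit regularization of momentum for general convex losses}\label{sec:shadow}

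We first compare momentum with GD directly, without using any description of the limit of GD.

\begin{theorem}\label{thm:shadow}
Let $f$ be nonnegative, convex and $L$-smooth, possibly without a minimizer. Run the momentum recursion in Eq.~\eqref{eq:sgdm} with $\hat g_t=\nabla f(w_t)+\zeta_t$, where $\zeta_t$ has mean zero given the past and $V=\sum_t\E\|\zeta_t\|^2<\infty$. Let $v_t$ be GD on $f$ with the same $\eta$ and $v_0=w_0$. Then $\sup_t\|w_t-v_t\|<\infty$ almost surely, and
\[
\sup_t\E\|w_t-v_t\|^2\le C\big(f(w_0)/L+V/L^2\big).
\]
\end{theorem}

For GDM we have $V=0$. Hence, whenever GD diverges in norm, the two methods have the same limit directions. The same holds for SGDM in linear classification, whatever the tail of the loss.

\begin{corollary}\label{cor:linear}
Let $\ell_{z_i}(w)=l(\ip{w}{z_i})$ satisfy Assumption \ref{as:smooth}, with $l$ nonincreasing. Suppose $\|z_i\|\le1$ and some unit vector has inner product at least $\gamma_0>0$ with every $z_i$. If $\eta L<\eta_*\gamma_0^2/n$, then SGDM stays within a bounded distance of GD almost surely.
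\end{corollary}

The proof of Theorem \ref{thm:shadow} (Appendix \ref{app:shadow}) has two stages.

\textbf{Stage I: Loss Dynamics.} The momentum vector is the slope of an average of past affine lower bounds, as in aggregate subgradient methods \cite{kiwiel}. It is therefore an approximate subgradient. We construct a potential $\Psi_t$ that bounds the sum of all approximation errors after time $t$.

\textbf{Stage II: Parameter Dynamics.} Approximate subgradients are monotone up to their errors. The squared distance to GD can therefore grow by at most $C(\Psi_t+V)$ after time $t$, in expectation. When a zero-loss solution exists, $V=O(1/b)$ and $\E\Psi_t=O(t^{-2}+1/b)$. This gives the following lemma.

\begin{lemma}\label{lem:late}
Let Assumptions \ref{as:smooth} and \ref{as:real} hold. Fix $t_0\ge0$, and let $(v_t)_{t\ge t_0}$ be GD on $F_S$ started at the SGDM iterate $v_{t_0}=w_{t_0}$. Then
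\[
\sup_{t\ge t_0}\E\|w_t-v_t\|^2\le CR^2\Big(\frac1b+\frac1{(t_0+1)^2}\Big).
\]
\end{lemma}

\section{Bound the test loss without stability}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:smooth} and \ref{as:real} hold. For all $n$, $b$ and $T\ge1$, the last iterate of SGDM satisfies
\begin{equation}\label{eq:upper}
\E F(w_T)\le CLR^2\Big(\frac1T+\frac1b+\frac{b^2}{n^2}+\frac T{n^2}\Big).
\end{equation}
If $b\le n/2$ and $n^{3/4}\le T\le n^{5/4}$, then $\E F(w_T)\le CLR^2\Delta(n,b)$.
\end{theorem}

The proof (Appendix \ref{app:upper}) picks a time $t_0$ at which many examples are still unused. The point $w_{t_0}$ does not depend on them. GD is stable, so GD started from $w_{t_0}$ depends on them only weakly, and they serve as a validation set for it. Lemma \ref{lem:late} transfers the resulting bound to SGDM.

\section{Analyze the joint effect of momentum and random sampling}\label{sec:lower}

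For $b=1$, Theorem \ref{thm:upper} gives only a constant. Our main result shows that this cannot be improved, and that both terms of $\Delta(n,b)$ are necessary. Let
\[
T_0=\lceil 10(n/b)\log n\rceil ,
\]
which corresponds to about $10\log n$ epochs.

\begin{theorem}\label{thm:lower}
Let $\beta\in(0,1)$ and $\eta_*<\eta L<2$. For all large $n$ and all $1\le b\le n/\log^3n$, there is a problem of dimension $O(n\log\log n)$ that satisfies Assumptions \ref{as:smooth} and \ref{as:real} and has the following properties.
\begin{enumerate}
\item[(a)] SGDM with batch size $b$ has $F_S(w_t)\to0$ almost surely. With probability $1-o(1)$,
\[
F(w_t)\ge cLR^2\Delta(n,b)\qquad\text{for all }t\ge T_0 .
\]
\item[(b)] SGD with the same $\eta$ and any batch size, including GD, has $F(w_t)\to0$ for every sample and every sequence of batches.
\item[(c)] If $b\le n^{1/3}$, then GDM with the same $\eta$ and $\beta$ has $F(w_t)\to0$ for every sample.
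\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:tight}
Under the conditions of Theorem \ref{thm:lower}, let $\mathcal R$ be the supremum of $\E F(w_T)/(LR^2)$ over all problems satisfying Assumptions \ref{as:smooth} and \ref{as:real}. Then
\[
\mathcal R=\begin{cases}
\Theta(\Delta(n,b))&\text{if }\max\{T_0,n^{3/4}\}\le T\le n^{5/4},\\[2pt]
\Theta(1/T+1/b)&\text{if }b\le n^{2/3}\text{ and }T_0\le T\le n^2/b.
\end{cases}
\]
\end{corollary}

\begin{remark}[On the learning rate]\label{rem:lr}
For $\beta=0.9$, the theorem covers $0.106\le\eta L<2$. A lower bound on $\eta$ is needed. For $b=1$ and $\eta L\le\eta_*/(6-2\beta)$, Lei et al.\ \cite{leiwang} bound the mean squared effect on $w_T$ of replacing one example by $\frac CL(\frac1n+\frac T{n^2})\sum_{t<T}\E F_S(w_t)$. With Lemma \ref{lem:regret}, this gives an average test loss of $O(LR^2(1/T+T/n^2))$ over the first $T$ steps. So for $b=1$ the threshold cannot be lowered by a factor of six.
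\end{remark}

We sketch the construction, which is given in Appendix \ref{app:lower}.

\textbf{Stage I: Recording the Sample.} Each example leaves a tiny mark in its own coordinate. Once the whole training set $A$ has been seen, a smooth term moves the iterate by $n^{-O(1)}$ along a code vector $c_A$. A large displacement along $c_A$ is penalized by every example outside $A$ and by none inside $A$. SGD is nonexpansive, so it cannot enlarge the tiny displacement.

\textbf{Stage II: Amplifying the Record.} Consider a term close to $\frac\lambda2|p-\varepsilon e^{\ii\theta}y|^2$, with $p\in\mathbb C$ and $y\in\R$. It ties a mass $p$ by a spring to an arm of length $\varepsilon y$ and angle $\theta$. Suppose the arm turns slowly. Without momentum, the mass lags and pulls the arm inward. When $\eta\lambda>\eta_*$, the mass swings outward and lengthens the arm, as in a centrifugal governor. The calculation behind this is a form of the circle criterion from control theory (cf.\ \cite{lessard}).

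We let $\theta$ be a linear function of coordinates that are shaken by the sampling noise. The noise has variance of order $1/(bT_0)$ per step, and the loss stays jointly convex as long as $\varepsilon^2y^2$ is below that level. With $\varepsilon^2$ of order $1/T_0$, this allows $y^2$ to reach order $1/b$. Turning the arm by a deterministic timer instead gives order $1/T_0^2$. A cascade of $O(\log\log n)$ arms achieves the required amplification within $T_0$ steps, and a one-sided spring keeps the result forever.

\section{Discussions}\label{sec:disc}

\textbf{Early Stopping.} The failure needs repeated passes. For $t\le n/(2b)$, at least half of the examples are unused, so $\E F(w_t)\le2\E F_S(w_t)$. By Lemma \ref{lem:regret}, the average test loss over the first half epoch is $O(LR^2b/n)$. For $b=1$, SGDM thus reaches test loss of order $1/n$ and then loses it.

\textbf{Gap Between Linear Classification and General Convex Losses.} Theorem \ref{thm:lower} is consistent with \cite{wang} and Corollary \ref{cor:linear}. Our losses do not depend on $w$ through a single inner product. For smooth losses that do, all bounded predictors with small training loss generalize \cite{sst}. Our result shows that convexity, smoothness and a zero-loss solution do not suffice to make momentum harmless.

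\textbf{Limitations.} The lower bound is a worst-case statement, and the problem depends on $n$, $b$, $\eta$ and $\beta$. Its constant is small and its threshold on $n$ is large. We make no claim about how often the mechanism occurs in practice. Random reshuffling and adaptive methods are not covered.

\section{Conclusion}

On smooth convex losses, momentum stays close to gradient descent, up to a deviation set by the sampling noise and by the progress already made. Above the learning rate $\eta_*/L$, a constant fraction of this deviation can go into overfitting. The resulting worst-case test loss is of order $1/b+(b/(n\log n))^2$. It remains open whether a similar law holds under random reshuffling, or for Adam.

\appendix

\section{Preparations}

By rescaling we take $L=R=1$. Every nonnegative convex $1$-smooth $f$ satisfies the standard inequalities
\begin{gather}
f(w')\ge f(w)+\ip{\nabla f(w)}{w'-w}+\tfrac12\|\nabla f(w')-\nabla f(w)\|^2,\label{eq:interp}\\
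\|\nabla f(w)\|^2\le2f(w),\qquad f(w')\le2f(w)+\|w'-w\|^2.\label{eq:self}
\end{gather}
For $\eta<2$, the map $w\mapsto w-\eta\nabla f(w)$ is nonexpansive and does not increase $f$.

Put $D=\beta/(1-\beta)$, so that $D+\frac12=1/\eta_*$. For a sequence $e_t$, write $\bar e_t=\beta\bar e_{t-1}+(1-\beta)e_t$ with $\bar e_{-1}=0$. Then
\begin{equation}\label{eq:ema}
e_t=\bar e_t+D(\bar e_t-\bar e_{t-1}),\qquad\sum_{s\le t}\|\bar e_s\|^2\le\sum_{s\le t}\|e_s\|^2 .
\end{equation}
In particular, $u_t=w_t+D(w_t-w_{t-1})$, with $w_{-1}=w_0$, obeys $u_{t+1}=u_t-\eta\hat g_t$. The next lemma uses this sequence in the usual way \cite{ghadimi,sebbouh}.

\begin{lemma}\label{lem:regret}
Let Assumptions \ref{as:smooth} and \ref{as:real} hold. For every $S$, with expectations over the batches,
\[
\sup_t\E\|w_t-w^*\|^2+\sum_t\E F_S(w_t)\le C\|w_0-w^*\|^2 .
\]
For $\beta=0$, the sum of the batch losses obeys the same bound for every sequence of batches.
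\end{lemma}

\begin{proof}
Let $\hat f_t$ be the batch loss at $w_t$. By Eqs.~\eqref{eq:interp} and \eqref{eq:self}, $\ip{\hat g_t}{w_t-w^*}\ge\hat f_t+\frac12\|\hat g_t\|^2$ and $\|\hat g_t\|^2\le2\hat f_t$. Hence
\[
\|u_{t+1}-w^*\|^2\le\|u_t-w^*\|^2-2\eta\min\{1,2-\eta\}\hat f_t-2\eta D\ip{\hat g_t}{w_t-w_{t-1}} .
\]
By convexity, the conditional mean of the last inner product is at least $F_S(w_t)-F_S(w_{t-1})$. Sum over $t$ and use $F_S(w_0)\le\frac12\|w_0-w^*\|^2$. Finally, $w_t=\beta w_{t-1}+(1-\beta)u_t$ is a convex combination of $u_0,\dots,u_t$.
\end{proof}

We also need the response of SGDM to a spring. For $0<\lambda\le1$ and $0<\beta<1$, define
\[
H(Z)=\frac{\eta(1-\beta)Z}{(1-Z)(1-\beta Z)},\qquad K^\lambda(Z)=\frac{\lambda H(Z)}{1+\lambda H(Z)}=\sum_{l\ge1}K^\lambda_lZ^l .
\]

\begin{lemma}\label{lem:filter}
Suppose a block of coordinates starts at $x_0=0$, and its batch gradient at step $t$ is $\lambda(x_t-e_t)$ for some sequence $e_t$. Then $x_t=(K^\lambda*e)_t:=\sum_{l=1}^tK^\lambda_le_{t-l}$. Moreover:
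\begin{enumerate}
\item[(a)] $K^\lambda_l$ decays exponentially in $l$, and $\sum_lK^\lambda_l=1$.
\item[(b)] If $\lambda$ is small enough, then $K_l^\lambda\ge\lambda\eta(1-\beta)(1-C\lambda)^l>0$ for all $l\ge1$.
\item[(c)] If $\lambda\eta>\eta_*$, then $\re K^\lambda(e^{\ii\omega})-1\sim c_\lambda\omega^2$ as $\omega\to0$, with $c_\lambda>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In generating functions, Eq.~\eqref{eq:sgdm} reads $x=-\lambda H(x-e)$, which gives the formula. Put $\alpha=\lambda\eta(1-\beta)$. Then $K^\lambda(Z)=\alpha Z/((1-Z_1Z)(1-Z_2Z))$, where $Z_1Z_2=\beta$ and $Z_1+Z_2=1+\beta-\alpha$. Since $0<\alpha<2(1+\beta)$, both $|Z_i|<1$. Also $K^\lambda(1)=1$, which proves (a).

For small $\alpha$ we have $0<Z_2\le\sqrt\beta\le Z_1<1$ and $(1-Z_1)(1-Z_2)=\alpha$. Then $K_l^\lambda\ge\alpha Z_1^{l-1}$ gives (b).

On the unit circle, $\re K^\lambda-1=(-\lambda\re H-1)/|1+\lambda H|^2$. Write $H=\eta\big(\frac Z{1-Z}-\frac{\beta Z}{1-\beta Z}\big)$. As $\omega\to0$, this gives $-\re H\to\eta(\frac12+D)=\eta/\eta_*$ and $|H|\sim\eta/|\omega|$. This proves (c).
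\end{proof}

\section{Comparison with gradient descent}\label{app:shadow}

We work in the setting of Theorem \ref{thm:shadow}.

\subsection{Loss dynamics}

To a point $w$ attach $g=\nabla f(w)$, $x=w-g$ and $\phi=f(w)-\frac12\|g\|^2\ge0$. For any two points, Eq.~\eqref{eq:interp} is equivalent to
\begin{equation}\label{eq:phi}
\phi'\ge\phi+\ip g{x'-x}.
\end{equation}
Let $g_t,x_t,\phi_t$ be attached to $w_t$, and put $d_t=g_t-\bar g_{t-1}$. Then $\bar g_t=\bar g_{t-1}+(1-\beta)d_t$, $g_t=\bar g_t+\beta d_t$, and
\begin{equation}\label{eq:dx}
x_{t+1}-x_t=-\eta\bar g_t-\eta\bar\zeta_t-d_{t+1}+\beta d_t .
\end{equation}
Define affine functions by $A_{-1}=0$ and $A_t(x)=\beta A_{t-1}(x)+(1-\beta)(\phi_t+\ip{g_t}{x-x_t})$. The slope of $A_t$ is $\bar g_t$. By Eq.~\eqref{eq:phi} and $\phi'\ge0$, we have $A_t(x')\le\phi'$ at every point. Thus
\[
e_t:=\phi_t-A_{t-1}(x_t)\ge0,\qquad A_t(x_t)=\phi_t-\beta e_t .
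\]
With $\kappa=(1-\beta)(2-\eta)/6$, define the potential
\[
\Psi_t=e_t+\frac\eta{2(1-\beta)}\|\bar g_t\|^2+\Big(\frac\beta2+\kappa\Big)\|d_t\|^2 .
\]

\begin{lemma}\label{lem:pot}
For a large enough constant $C'$, put $\Phi_t=\phi_t+C'\Psi_t$. Then $\Phi_0\le Cf(w_0)$, and
\begin{align}
\Psi_{t+1}&\le\Psi_t-(1-\beta)e_t-\kappa\big(\|d_t\|^2+\|d_{t+1}\|^2\big)+C\|\bar\zeta_t\|^2,\label{eq:Psi}\\
\Phi_{t+1}&\le\Phi_t-c\Psi_t+C\|\bar\zeta_t\|^2.\label{eq:Phi}
\end{align}
\end{lemma}

\begin{proof}
The bound on $\Phi_0$ follows from Eq.~\eqref{eq:self}. By Eq.~\eqref{eq:phi}, $\phi_{t+1}-\phi_t\le\ip{g_{t+1}}{x_{t+1}-x_t}$. Therefore
\[
e_{t+1}=\beta e_t+\phi_{t+1}-\phi_t-\ip{\bar g_t}{x_{t+1}-x_t}\le\beta e_t+\ip{d_{t+1}}{x_{t+1}-x_t}.
\]
Also,
\[
\frac\eta{2(1-\beta)}\big(\|\bar g_{t+1}\|^2-\|\bar g_t\|^2\big)=\eta\ip{d_{t+1}}{\bar g_t}+\frac{\eta(1-\beta)}2\|d_{t+1}\|^2 .
\]
Add these two relations, insert Eq.~\eqref{eq:dx}, and use $2\ip{d_{t+1}}{d_t}\le\|d_{t+1}\|^2+\|d_t\|^2$. This gives
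\[
\Psi_{t+1}-\Psi_t\le-(1-\beta)e_t-\kappa\|d_t\|^2-2\kappa\|d_{t+1}\|^2-\eta\ip{d_{t+1}}{\bar\zeta_t},
\]
and Young's inequality yields Eq.~\eqref{eq:Psi}. Similarly,
\[
\phi_{t+1}-\phi_t\le\ip{\bar g_t+d_{t+1}}{x_{t+1}-x_t}\le-\frac\eta2\|\bar g_t\|^2+C\big(\|d_t\|^2+\|d_{t+1}\|^2+\|\bar\zeta_t\|^2\big).
\]
Adding $C'$ times Eq.~\eqref{eq:Psi} proves Eq.~\eqref{eq:Phi}.
\end{proof}

\subsection{Parameter dynamics}

\begin{proof}[Proof of Theorem \ref{thm:shadow}]
More generally, start GD at $v_{t_0}=w_{t_0}$. Let $g',x',\phi'$ be attached to $v_t$, and put $k_t=\bar g_t-g'$. We have
\[
\phi'\ge A_t(x')=\phi_t-\beta e_t+\ip{\bar g_t}{x'-x_t},\qquad\phi_t\ge\phi'+\ip{g'}{x_t-x'}.
\]
Adding them gives $\ip{k_t}{x_t-x'}\ge-\beta e_t$.

Let $s_t=w_t-\eta D\bar\zeta_{t-1}-v_t$. By Eq.~\eqref{eq:ema}, $s_{t+1}=s_t-\eta k_t-\eta\zeta_t$. Moreover,
\[
s_t=(x_t-x')+k_t+(\beta d_t-\eta D\bar\zeta_{t-1}).
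\]
Write $\E_t$ for the expectation given the past, which determines $s_t$ and $k_t$. Expand the square and absorb the cross term into $-\eta(2-\eta)\|k_t\|^2$:
\begin{equation}\label{eq:gap}
\E_t\|s_{t+1}\|^2\le\|s_t\|^2+2\eta\beta e_t+\frac\eta{2-\eta}\|\beta d_t-\eta D\bar\zeta_{t-1}\|^2+\eta^2\E_t\|\zeta_t\|^2 .
\end{equation}
By Eqs.~\eqref{eq:Psi} and \eqref{eq:ema}, the expected sum over $t\ge t_0$ of the last three terms is at most $C(\E\Psi_{t_0}+V)$. Hence
\begin{equation}\label{eq:shadow}
\sup_{t\ge t_0}\E\|w_t-v_t\|^2\le C(\E\Psi_{t_0}+V).
\end{equation}
Taking $t_0=0$ gives the stated bound. By Eq.~\eqref{eq:gap} and the Robbins--Siegmund theorem, $\|s_t\|$ converges almost surely. Since $\bar\zeta_t\to0$ almost surely, $w_t-v_t$ is bounded.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:late}]
Take $f=F_S$. By Eq.~\eqref{eq:self}, $\E_t\|\zeta_t\|^2\le2F_S(w_t)/b$. Lemma \ref{lem:regret} gives $V\le C/b$ and $\sum_t\E\phi_t\le C$. Eq.~\eqref{eq:Phi} gives $\sum_t\E\Psi_t\le C$, so $\sum_t\E\Phi_t\le C$.

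For $s\le t$, Lemma \ref{lem:pot} gives $\E\Phi_t\le\E\Phi_s+CV$ and $\E\Psi_t\le\E\Psi_s+CV$. Averaging the first inequality over $s\le t$ gives $\E\Phi_t\le C(\frac1{t+1}+V)$. By Eq.~\eqref{eq:Phi}, the same bound holds for $\sum_{s\ge t}\E\Psi_s$. Averaging the second inequality over $t/2\le s\le t$ now gives $\E\Psi_t\le C(\frac1{(t+1)^2}+V)$. Apply Eq.~\eqref{eq:shadow}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
Let $l_i'=l'(\ip{w_t}{z_i})\le0$. The margin gives $\|g_t\|\ge\frac{\gamma_0}n\sum_i|l_i'|$. Hence $\E_t\|\hat g_t\|^2\le\frac1n\sum_i|l_i'|^2\le G\|g_t\|^2$, with $G=n/\gamma_0^2\ge1$. Since $u_t-w_t=-\eta Dm_{t-1}$, smoothness gives
\[
\E_tF_S(u_{t+1})\le F_S(u_t)-\eta\|g_t\|^2+\eta^2D\|m_{t-1}\|\|g_t\|+\tfrac12\eta^2G\|g_t\|^2 .
\]
Sum over $t$, using Cauchy--Schwarz and Eq.~\eqref{eq:ema}. This gives $\eta(1-\eta G/\eta_*)\sum_t\E\|g_t\|^2\le F_S(w_0)$. So $V<\infty$, and Theorem \ref{thm:shadow} applies.
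\end{proof}

\section{Upper bound on the test loss}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $t_0\le T/2$. Let $v_t$ and $v_t^i$ be GD on $F_S$ and on $F_S-\ell_{z_i}/n$, both started from $w_{t_0}$ at time $t_0$. By Lemma \ref{lem:regret}, $\E\sum_tF_S(v_t)\le C$. Since $F_S(v_t)$ is nonincreasing, $\E F_S(v_T)\le C/T$. By nonexpansiveness,
\[
\delta_i:=\|v_T-v_T^i\|\le\frac\eta n\sum_{t_0\le t<T}\|\nabla\ell_{z_i}(v_t)\| .
\]
Cauchy--Schwarz and Eq.~\eqref{eq:self} then give $\E\sum_i\delta_i^2\le CT/n$.

Let $I$ be the set of indices unused before step $t_0$, and let $\E'$ be the expectation given the batches. For $i\in I$, the point $v_T^i$ does not depend on $z_i$. So $\E'F(v_T^i)=\E'\ell_{z_i}(v_T^i)$. Two applications of Eq.~\eqref{eq:self} give
\[
\E'F(v_T)\le4\E'\ell_{z_i}(v_T)+3\E'\delta_i^2 .
\]
Average over $i\in I$, and then use Eq.~\eqref{eq:self} and Lemma \ref{lem:late}. For every $m>0$, we obtain
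\begin{equation}\label{eq:master}
\E F(w_T)\le C\Big(\frac1b+\frac1{(t_0+1)^2}\Big)+\frac{Cn}m\Big(\frac1T+\frac T{n^2}\Big)+2\E\big[F(v_T)\mathbf 1_{|I|<m}\big].
\end{equation}
With $t_0=\lfloor\min\{T/2,n/(2b)\}\rfloor$, we always have $|I|\ge n/2$. Taking $m=n/2$ proves Eq.~\eqref{eq:upper}.

The second claim follows from Eq.~\eqref{eq:upper} if $b<\sqrt n$ or if $n$ is bounded. Otherwise take $t_0=\lfloor n\log n/(40b)\rfloor$ and $m=n^{0.95}/2$. Each index is unused with probability $(1-b/n)^{t_0}\ge n^{-0.05}$. The indicators of these events are negatively associated, so the Chernoff bound applies \cite{dubhashi}. It gives $\Pr(|I|<m)\le\exp(-n^{0.95}/8)$.

Smoothness gives the crude bound $F(v_T)\le\frac12\|w_{t_0}-w^*\|^2\le C^{t_0+1}$. Since $t_0\le\sqrt n\log n$, the last term of Eq.~\eqref{eq:master} is $O(1/n)$. The middle term is $O(n^{-0.7})$. Both are $O(\Delta(n,b))$, because $\Delta(n,b)\ge(n\log n)^{-2/3}$.
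\end{proof}

\section{Lower bound on the test loss}\label{app:lower}

\subsection{Construction of the loss}

\textbf{Constants.} We fix the following, in order.
\begin{enumerate}
\item Choose $\lambda\in(\eta_*/\eta,1)$. Put $K=K^\lambda$, $\|K\|_1=\sum_l|K_l|$ and $\Gamma(\omega)=\re K(e^{\ii\omega})-1$. By Lemma \ref{lem:filter}, there is $\omega_0\in(0,\pi)$ with $\Gamma(\omega)\ge c\omega^2$ for $|\omega|\le\omega_0$.

\item Choose $\lambda_1\in(0,1/4]$ such that the filter $N=2K^{\lambda_1}-K^{2\lambda_1}=K^{\lambda_1}K^{2\lambda_1}$ satisfies
\[
\mathcal I:=\frac1{2\pi}\int_{-\pi}^\pi|N(e^{\ii\omega})|^2\,\Gamma(\omega)\,d\omega>0 .
\]
To see that this is possible, let $\lambda_1\to0$. Then $|N|^2/\lambda_1^4\to4|H|^4$ for $\omega\ne0$, uniformly on $\omega_0\le|\omega|\le\pi$. Near zero, $|H|^4\Gamma\ge c\omega^{-2}$. Fatou's lemma gives $\mathcal I/\lambda_1^4\to+\infty$.

\item Choose a small $\vartheta>0$, specified in the proof of Lemma \ref{lem:gain}. Put $\gamma=\min\{\vartheta^2\mathcal I/8,\Gamma(\omega_0)/2\}$.

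\item Choose $\nu\in(0,1)$ close enough to $1$ that $\nu^2(1+\gamma)\ge1+\gamma/2$ and $\lambda(1+4\delta)<1$, where $\delta=(1-\nu)/5$. Put $\mu=\lambda\min\{\gamma/6,1/20\}$.

\item Choose $\Lambda>1$ and a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[\Lambda,\infty)$, with $s|\chi'(s)|\le\delta$ and $s^2|\chi''(s)|\le\delta$. A fixed cutoff function of $\log s/\log\Lambda$ works for large $\Lambda$.

\item Choose a small $c_0>0$ and a large $C_0$.
\end{enumerate}
Until Section \ref{app:finish}, the constants $c$, $C$ and $O(\cdot)$ do not depend on $c_0$ or $C_0$. We take $n$ large after all these choices, and $o(1)$ is uniform in $b$.

\textbf{Variables and scales.} Examples are uniform on $[2n]$. Attach to every $A\subset[2n]$ a unit vector $c_A\in\R^k$ with nonnegative entries. These vectors are chosen in Section \ref{app:finish}, and no estimate before that depends on the choice. Put
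\[
J=\lceil\log_4\log n\rceil,\qquad\rho=c_0/T_0,\qquad\sigma^2=c_0\rho,\qquad\iota=n^{-3},\qquad\varepsilon_j^2=4^jC_0/T_0,\qquad B=\lceil T_0^{2/3}\rceil .
\]
Since $T_0\ge10\log^4n$, we have $B\to\infty$ and $\varepsilon_J^2B=o(1)$.

The parameter $w$ consists of
\begin{itemize}
\item a timer $\tau\in\R$, noise coordinates $\xi\in\R^2$, and a record $q\in\R^{2n}$;
\item masses $p_j\in\mathbb C^k\cong\R^{2k}$ and arms $y_j\in\R^k$, for $1\le j\le J$;
\item an output $y_0\in\R^k$.
\end{itemize}
We set $w^*=0$. The initial point has $\tau=1$ and all other coordinates zero. Write $x_j=(p_j,\varepsilon_jy_j)$.

The angle $\theta$ is an affine function of $w$. We define it, together with a radius $a$, in two cases:
\begin{align*}
&\text{Case 1 }(b\le T_0^2):&\theta&=\vartheta\sqrt b\,(2\xi_1-\xi_2)/\sigma,&a^2&=c_0\sigma^2/b;\\
&\text{Case 2 }(b>T_0^2):&\theta&=\omega_0(1-\tau)/(\eta\rho),&a^2&=c_0\rho^3 .
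\end{align*}
Put $a_j=2^{-j}a$ and $r_j=a_j/((1+\|K\|_1)\varepsilon_j)$. Then $r_{j-1}=4r_j$ and $r_1\le1$. Up to a factor depending only on the fixed constants, $r_1^2$ equals $\max\{1/b,1/T_0^2\}$, which is of order $\Delta(n,b)$.

\textbf{The loss.} Let $\psi:\R\to[0,1]$ be smooth, equal to $0$ below $1/3$ and to $1$ above $2/3$. Define
\[
\operatorname{code}(q)=\sum_{A\subset[2n]}c_A\prod_{z\in A}\psi(n^5q_z)\prod_{z\notin A}\big(1-\psi(n^5q_z)\big).
\]
Let the gate be $G(\tau)=G_0((1-\tau)/(\eta c_0))$. Here $G_0:\R\to[0,1]$ is smooth, supported in $[0.25,0.4]$, and equal to $1$ on $[0.3,0.35]$. With $\mathbf e_z$ the $z$-th basis vector, set $\ell_z^\circ=Q_z+W+E+\Pi$, where
\begin{align*}
Q_z&=\frac\rho2\tau^2+\sum_{i=1}^2\frac{i\lambda_1}2\big(\xi_i-(-1)^z\sigma\tau\big)^2+\frac\iota2\|q-\tau\mathbf e_z\|^2+\frac\lambda2\sum_{j=1}^J\|x_j\|^2,\\
W&=-\lambda\nu\sum_{j=1}^J\chi(\|x_j\|/a_j)\,\ip{\re(e^{-\ii\theta}p_j)}{\varepsilon_jy_j},\\
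E&=-n^{-20}\,G(\tau)\,\chi(\|x_J\|/a_J)\,\ip{\operatorname{code}(q)}{y_J},\\
\Pi&=\sum_{j=1}^J\frac{\mu\varepsilon_j^2}2\|(y_j-y_{j-1})_+\|^2 .
\end{align*}
The positive part is taken entrywise. The term $E$ seeds arm $J$, the term $W$ amplifies each arm, and $\Pi$ lets each arm pull the next. The final loss is
\begin{equation}\label{eq:loss}
\ell_z=\ell_z^\circ+\tfrac14\operatorname{dist}(y_0,\mathcal C_z)^2,
\end{equation}
where the closed convex sets $\mathcal C_z\ni0$ are chosen in Section \ref{app:finish}.

The vector $\operatorname{code}(q)$ is a convex combination of unit vectors. Its first and second partial derivatives have norms $O(n^5)$ and $O(n^{10})$. Also $a_J\ge n^{-2}$, and $y_J$ is bounded on the support of $E$. Consequently, at every point,
\begin{equation}\label{eq:global}
\|\nabla E\|\le n^{-13},\qquad\|\nabla^2E\|\le n^{-7},\qquad|\partial_\theta W|\le Ca^2,\qquad\|\nabla_{y_j}W\|\le C\varepsilon_j^2r_j .
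\end{equation}
The last two bounds hold because the $j$-th term of $W$ vanishes when $\|x_j\|\ge\Lambda a_j$.

\begin{lemma}\label{lem:valid}
The losses $Q_z$, $\ell_z^\circ$ and $\ell_z$ satisfy Assumptions \ref{as:smooth} and \ref{as:real} with $L=R=1$. The function $Q_z+W+E$ is strongly convex in the variables other than $y_0$, and has minimum value $0$ at the origin.
\end{lemma}

\begin{proof}
We take second derivatives in a direction $\dot w$. Put $\Sigma=\rho\dot\tau^2+\|\dot\xi\|^2+\iota\|\dot q\|^2$. In both cases $a^2\dot\theta^2\le Cc_0\Sigma$. Since $\sigma^2,\iota\le\rho$,
\[
c\Sigma+\lambda\sum_j\|\dot x_j\|^2\le Q_z''\le\tfrac12\|\dot\xi\|^2+\lambda\sum_j\|\dot p_j\|^2+o(1)\|\dot w\|^2 .
\]
The inner product in the $j$-th term of $W$ has absolute value at most $\|x_j\|^2/2$, and its $x_j$-gradient has norm at most $\|x_j\|$. The same holds for its $\theta$-derivatives. By the product rule, the second derivative of this inner product times the cutoff is
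\[
2\chi\,\ip{\re(e^{-\ii\theta}\dot p_j)}{\varepsilon_j\dot y_j}+\mathrm{rem}_j,
\]
where
\[
|\mathrm{rem}_j|\le3\delta\|\dot x_j\|^2+Ca_j|\dot\theta|\|\dot x_j\|+Ca_j^2\dot\theta^2\le4\delta\|\dot x_j\|^2+Ca_j^2\dot\theta^2 .
\]
The leading term is bounded in absolute value by $\|\dot x_j\|^2$, and also by $\varepsilon_j(\|\dot p_j\|^2+\|\dot y_j\|^2)$. Use $\sum_ja_j^2\le a^2$ and $1-\nu=5\delta$. For small $c_0$, we get
\[
\tfrac c2\Sigma+\lambda\delta\sum_j\|\dot x_j\|^2\le(Q_z+W)''\le\tfrac34\|\dot\xi\|^2+\lambda(1+4\delta)\sum_j\|\dot p_j\|^2+o(1)\|\dot w\|^2 .
\]
The lower bound gives a strong convexity modulus of at least $n^{-4}$, which exceeds $\|\nabla^2E\|$. The term $\Pi$ is convex and $o(1)$-smooth. The last term of Eq.~\eqref{eq:loss} is convex and $\frac12$-smooth, and it involves only $y_0$. So all three losses are convex and $1$-smooth. Every term vanishes at the origin together with its gradient, which gives the remaining claims.
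\end{proof}

\subsection{Dynamics of the timer and the angle}

Until Section \ref{app:finish}, we run SGDM on the losses $\ell_z^\circ$. Let $s_t$ be the mean of $(-1)^{z_i}$ over $i\in\mathcal B_t$.

\begin{lemma}\label{lem:timer}
For every sample and every sequence of batches,
\begin{equation}\label{eq:xi}
\xi_i(t)=\sigma\big(K^{i\lambda_1}*(s\tau)\big)_t+O(c_0\sigma/\sqrt b).
\end{equation}
For $t\le T_0$,
\begin{equation}\label{eq:tau}
\tau_t=1-O(c_0),\qquad\tau_t-\tau_{t+1}=\eta\rho(1-\beta^{t+1})(1+O(c_0)).
\end{equation}
Moreover, $G(\tau_t)=0$ unless $T_0/5<t<T_0/2$, and $G(\tau_t)=1$ for some $t$.
\end{lemma}

\begin{proof}
Suppose $|\tau|\le2$ up to time $t$. Then Lemma \ref{lem:filter} and Eq.~\eqref{eq:global} give Eq.~\eqref{eq:xi}, $\|\xi\|=O(\sigma)$ and $\|q\|\le3$ up to that time. The batch gradient in $\tau$ is therefore
\[
\rho\tau+O(\sigma^2+\iota+c_0\rho^2)=\rho(\tau+O(c_0)).
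\]
Apply Lemma \ref{lem:filter} to $\tau-1$. Since $K^\rho_l\ge0$,
\begin{equation}\label{eq:mono}
1-\tau_{t+1}=(1+O(c_0))\sum_{l\le t+1}K_l^\rho .
\end{equation}
In particular $|\tau_{t+1}|\le2$, which closes the induction.

Each step moves $\tau$ by $O(\rho)$. So for $t\le T_0$ we have $\tau_t=1-O(c_0)$, and the gradient is $\rho(1+O(c_0))$. This proves Eq.~\eqref{eq:tau}. For $t\le T_0$, the argument of $G_0$ is thus $t/T_0+O(c_0)$, with increments $O(1/T_0)$. For $t>T_0$ it is at least $1-O(c_0)$, by Eq.~\eqref{eq:mono}. The claims on $G$ follow.
\end{proof}

Put $\theta_t=0$ for $t<0$, and define the gain
\[
\kappa_t=\sum_{l\ge1}K_l\cos(\theta_t-\theta_{t-l}).
\]
A \emph{block} is an interval of times $[t,t+B)$ with $t$ a multiple of $B$.

\begin{lemma}\label{lem:gain}
With probability $1-o(1)$, both of the following hold. Every index is used at some step $t\le T_0/5$. The average of $\kappa_t$ over each block contained in $[B,T_0]$ is at least $1+\gamma$.
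\end{lemma}

\begin{proof}
The first statement fails with probability at most $n(1-b/n)^{T_0/5}\le1/n$.

In Case 2, Eq.~\eqref{eq:tau} gives $\theta_t-\theta_{t-l}=l\omega_0+O(c_0l+\beta^{t-l})$ for $l\le t\le T_0$. Hence $\kappa_t=1+\Gamma(\omega_0)+O(c_0)+o(1)\ge1+\gamma$ for $B\le t\le T_0$.

In Case 1 we have $b\le n^{3/4}$. Let $s$ be the mean of $(-1)^{z_i}$ over the sample. Condition on a sample with $|s|\le n^{-2/5}$, an event of probability $1-o(1)$. The variables $X_t=\sqrt b\,(s_t-s)$ are i.i.d.\ and centered, with variance
\[
v=(1-s^2)\frac{n-b}{n-1}\in[\tfrac12,1].
\]
Their fourth moment is bounded by an absolute constant, by Hoeffding's inequality for sampling without replacement.

Let $\theta^\circ=\vartheta\,N*X$, and let $\kappa_t^\circ$ be its gain. With $N_i=0$ for $i\le0$, Parseval's identity gives
\[
\E(\theta_t^\circ-\theta_{t-l}^\circ)^2=\vartheta^2v\sum_{i\le t}(N_i-N_{i-l})^2\ \xrightarrow[t\to\infty]{}\ \frac{\vartheta^2v}{2\pi}\int_{-\pi}^\pi|N(e^{\ii\omega})|^2(2-2\cos l\omega)\,d\omega .
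\]
Use $\cos x=1-x^2/2+O(x^4)$ and $\sum_lK_l(\cos l\omega-1)=\Gamma(\omega)$. For $t\ge B$, we obtain
\[
\E\kappa_t^\circ=1+\vartheta^2v\mathcal I+O(\vartheta^4)+o(1).
\]
The constant in $O(\vartheta^4)$ depends only on $K$ and $N$. We fix $\vartheta$ so that this term is at most $\vartheta^2\mathcal I/4$ in absolute value. Then $\E\kappa_t^\circ\ge1+2\gamma-o(1)$.

For $t\le T_0$, we have $\sqrt b\,s_t\tau_t=X_t+O(c_0|X_t|)+o(1)$. By Eq.~\eqref{eq:xi}, there is a fixed summable sequence $\alpha_l\ge0$ such that
\[
|\kappa_t-\kappa_t^\circ|\le Cc_0\big(1+(\alpha*|X|)_t\big).
\]
Consider the sum over one block of either $\kappa_t^\circ$ or $(\alpha*|X|)_t$. It is Lipschitz in each $X_i$, with constants that are at most $C$ and add up to at most $CB$. By the Efron--Stein inequality, its variance is at most $CB$. By Chebyshev's inequality, all these block averages are within $\gamma/2$ of their means, except with probability $CT_0/B^2=o(1)$. The block averages of $\kappa_t$ are then at least $1+\frac32\gamma-O(c_0)-o(1)\ge1+\gamma$.
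\end{proof}

\subsection{Dynamics of the arms}

We work on the event of Lemma \ref{lem:gain}. Let $A=\{z_1,\dots,z_n\}$.

\begin{lemma}\label{lem:line}
At all times, $p_j=P_jc_A$ and $y_j=Y_jc_A$ for scalars $P_j\in\mathbb C$ and $Y_j\in\R$. The output $Y_0$ is nondecreasing, and $Y_0\le C_1r_1$ for a constant $C_1$. For $j\ge1$,
\begin{equation}\label{eq:speed}
|Y_j(t)|\le Cr_j,\qquad|Y_j(t+1)-Y_j(t)|\le C\varepsilon_j^2r_j .
\end{equation}
\end{lemma}

\begin{proof}
As long as $\nabla_qE=0$, the coordinate $q_z$ is the convolution of $K^\iota$ with $\tau_t$ times the fraction of the batch equal to $z$. It is zero for $z\notin A$. For $z\in A$ and $T_0/5<t\le T_0$, Lemma \ref{lem:filter}(b) shows that it is at least $c\iota/b\ge n^{-5}$. At such a point, $\operatorname{code}$ is locally constant and equal to $c_A$. At all other times the gate is zero. By induction, $\nabla_qE=0$ throughout, and $\operatorname{code}(q)=c_A$ whenever the gate is nonzero.

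Since $c_A$ has nonnegative entries, $(Yc_A)_+=Y_+c_A$. It follows by induction that all gradients in $p_j$ and $y_j$ are multiples of $c_A$. The gradient of $Y_0$ is $-\mu\varepsilon_1^2(Y_1-Y_0)_+$, so $Y_0$ is nondecreasing and nonnegative.

By Eq.~\eqref{eq:global}, the gradient of $Y_j$ for $j\ge1$ is $\lambda\varepsilon_j^2(Y_j-e)$, where
\[
|e|\le C'r_j+\frac\mu\lambda\big[(Y_j-Y_{j-1})_++4(Y_{j+1}-Y_j)_+\big]
\]
for a constant $C'$. The last term is absent for $j=J$. Suppose $|Y_i|\le2C'r_i$ so far, for all $i\ge1$. Then the bracket is at most $20C'r_j$, and $\mu\le\lambda/20$ gives $|e|\le2C'r_j$. The kernel $K^{\lambda\varepsilon_j^2}$ is nonnegative with sum one, so the bound on $Y_j$ persists. This proves Eq.~\eqref{eq:speed}.

Finally, the increments of $Y_0$ are $O(\varepsilon_1^2r_1)$, and they decay geometrically once $Y_0\ge2C'r_1$. This bounds $Y_0$.
\end{proof}

For $1\le j\le J$, let $h_j$ be the first time at which $|Y_i|\ge r_i$ for some $1\le i\le j$. Thus $h_J\le\dots\le h_1$. The \emph{pull} on $Y_j$ is the nonnegative sequence
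\[
e_j(t)=\mu\varepsilon_{j+1}^2\big(Y_{j+1}(t)-Y_j(t)\big)_+\quad(0\le j<J),\qquad e_J(t)=n^{-20}G(\tau_t).
\]
Its accumulated effect $U_j(t)=\eta\sum_{s<t}\bar e_j(s)$ is nondecreasing, and $Y_0=U_0$. Put $M_j(t)=\max_{s\le t}|Y_j(s)|$.

\begin{lemma}\label{lem:growth}
Let $1\le j\le J$, and consider only times up to $\min\{h_j,T_0\}$. Then $Y_j\ge0$. At multiples $t$ of $B$, we have $Y_j(t)\ge M_j(t)/2$ and
\begin{equation}\label{eq:growth}
Y_j(t+B)\ge(1+\eta\mu\varepsilon_j^2B)\,Y_j(t)+\tfrac34\big(U_j(t+B)-U_j(t)\big).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $j$. Since $Y_0\ge0$ and $h_j\le h_{j-1}$, we may assume $Y_{j-1}\ge0$ at the times considered. We drop the index $j$, and put $Y(s)=0$ for $s<0$.

While $\|x_j\|\le a_j$, the cutoff is inactive and the gradient of $P$ is $\lambda(P-\nu\varepsilon e^{\ii\theta}Y)$. So $P=K*(\nu\varepsilon e^{\ii\theta}Y)$. By the definition of $r_j$, this keeps $\|x_j\|\le a_j$ at all times before $h_j$. The negative gradient of $Y$ at time $s<h_j$ is therefore $e(s)+f_s$, where
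\[
f_s=\lambda\varepsilon^2\Big(\nu^2\sum_{l\ge1}K_l\cos(\theta_s-\theta_{s-l})\,Y(s-l)-Y(s)\Big)-\mu\varepsilon^2\big(Y(s)-Y_{j-1}(s)\big)_+ .
\]
We have $|f_s|\le C\varepsilon^2M(s)$. By Eq.~\eqref{eq:ema}, for $s\ge t$,
\begin{equation}\label{eq:incr}
Y(s)=Y(t)+I_s+\eta\sum_{i=t}^{s-1}f_i+O(\varepsilon^2M(s)),\qquad I_s:=U(s)-U(t)\ge0 .
\end{equation}

Let $t$ be a multiple of $B$ with $Y(t)\ge M(t)/2$; this holds at $t=0$. Since $\varepsilon^2B=o(1)$ and $I_s$ is nondecreasing, Eq.~\eqref{eq:incr} gives, for $t\le s\le t+B$,
\begin{equation}\label{eq:slow}
M(s)\le2(Y(t)+I_s),\qquad Y(s)=(1+o(1))(Y(t)+I_s)\ge0 .
\end{equation}

Put $I=I_{t+B}$. In the sum of $f_s$ over the block, bound $(Y-Y_{j-1})_+$ by $Y$, and then replace every value of $Y$ by $Y(t)$. By Eq.~\eqref{eq:slow}, a value inside the block changes by at most $2I+o(1)Y(t)$. A value before the block changes by at most $2M(t)\le4Y(t)$. These earlier values have total weight $\sum_{s\ge t}\sum_{l>s-t}|K_l|=O(1)=o(B)$.

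If $t\ge B$, the block average $\bar\kappa$ of the gain satisfies $\lambda(\nu^2\bar\kappa-1)\ge\lambda\gamma/2\ge3\mu$. If $t=0$, then $Y(t)=0$. In both cases,
\[
\sum_{s=t}^{t+B-1}f_s\ge\varepsilon^2B\big[(2\mu-o(1))Y(t)-CI\big].
\]
Inserting this into Eq.~\eqref{eq:incr} proves Eq.~\eqref{eq:growth}. Finally,
\[
M(t+B)\le\max\{M(t),(1+o(1))(Y(t)+I)\}\le2Y(t+B),
\]
so the argument continues to the next block.
\end{proof}

\begin{lemma}\label{lem:cascade}
There is a constant $c_1>0$ such that $Y_0(t)\ge c_1r_1$ for all $t\ge T_0$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:growth} gives $Y_j\ge\frac12\max\{M_j,U_j\}$ at multiples of $B$, followed by geometric growth. Since $B\le\varepsilon_j^{-2}$, we obtain the following implication for $t\le\min\{h_j,T_0\}$ and $0<y\le r_j$:
\begin{equation}\label{eq:time}
\max\{M_j(t),U_j(t)\}\ge y\quad\Longrightarrow\quad\min\{h_j,T_0\}\le t+C\varepsilon_j^{-2}\big(1+\log(r_j/y)\big).
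\end{equation}
The gate equals one at some time before $T_0/2$. One step later, $U_J\ge cn^{-20}$. Since $\varepsilon_J^2\ge C_0\log n/T_0$, we get $h_J\le T_0/2+CT_0/C_0$ for large $C_0$.

Now suppose that $h_j<T_0$ and $Y_j(h_j)\ge r_j$. By Eq.~\eqref{eq:speed}, $Y_j\ge r_j/2$ during the $\lfloor c\varepsilon_j^{-2}\rfloor$ steps before $h_j$. Either $Y_{j-1}\ge r_j/4$ at one of these steps, or $e_{j-1}\ge\mu\varepsilon_j^2r_j/4$ at all of them. In both cases,
\begin{equation}\label{eq:pass}
\max\{M_{j-1}(h_j),U_{j-1}(h_j)\}\ge cr_j .
\end{equation}

For $j\ge2$ and $h_j<T_0$, either $h_{j-1}=h_j$, or $Y_j(h_j)\ge r_j$ by the nonnegativity in Lemma \ref{lem:growth}. So Eqs.~\eqref{eq:time} and \eqref{eq:pass} give $\min\{h_{j-1},T_0\}\le h_j+C\varepsilon_j^{-2}$. Since $\sum_j\varepsilon_j^{-2}\le T_0/C_0$, descending induction on $j$ gives
\[
h_1\le T_0/2+CT_0/C_0<T_0
\]
for large $C_0$. At time $h_1$ we have $Y_1\ge r_1$. Apply Eq.~\eqref{eq:pass} with $j=1$, and recall that $M_0=U_0=Y_0$ is nondecreasing.
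\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:tight}}\label{app:finish}

We now choose the code. Fix an integer $m\ge4C_1/c_1$. Draw $4^n$ independent uniform words of length $2m^2n$ over an alphabet of size $m$. By Hoeffding's inequality, two words agree in more than a fraction $2/m$ of the positions with probability at most $e^{-4n}$. Since $16^ne^{-4n}<1$, some draw has no such pair. Let the $c_A$ be the normalized one-hot encodings of these words. Then $k=2m^3n$, and
\[
0\le\ip{c_A}{c_{A'}}\le\frac{c_1}{2C_1}\qquad\text{for }A\ne A'.
\]
The total dimension is $O(Jn)=O(n\log\log n)$. In Eq.~\eqref{eq:loss}, take
\[
\mathcal C_z=\{y:\ \ip{c_{A'}}y\le c_1r_1/2\ \text{ for all }A'\not\ni z\}.
\]

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Lemma \ref{lem:regret} gives $F_S(w_t)\to0$ almost surely. Consider the run on $\ell^\circ$, on the event of Lemma \ref{lem:gain}. If $z\in A$, every $A'\not\ni z$ differs from $A$. Since $0\le Y_0\le C_1r_1$, it follows that $y_0\in\mathcal C_z$ at all times. The last term of Eq.~\eqref{eq:loss} thus has zero gradient on every training example, and the runs on $\ell^\circ$ and $\ell$ coincide.

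If $z\notin A$ and $t\ge T_0$, then Lemma \ref{lem:cascade} and the constraint with $A'=A$ give $\operatorname{dist}(y_0,\mathcal C_z)\ge c_1r_1/2$. At least half of the $2n$ examples lie outside $A$, and $\ell^\circ_z\ge0$. Hence
\[
F(w_t)\ge c_1^2r_1^2/32\ge c\,\Delta(n,b).
\]

(b) Let $w_t$ be SGD on $\ell$, and let $w_t'$ be SGD on the quadratics $Q_z$ with the same batches. Along $w_t'$, all $p_j$ and $y_j$ vanish, so $\nabla\ell_z(w_t')=\nabla Q_z(w_t')+\nabla E(w_t')$. By nonexpansiveness,
\[
\sup_t\|w_t-w_t'\|\le\eta\sum_t\|\nabla E(w_t')\| .
\]
A summand is nonzero only if $\tau\ge1/2$, in which case every $Q_z\ge\rho/8$. By Lemma \ref{lem:regret}, this happens at most $C/\rho$ times. By Eq.~\eqref{eq:global}, $\|y_0\|\le n^{-10}=o(r_1)$ along $w_t$. Thus $y_0\in\mathcal C_z$ for every $z$ and at all times.

The batch losses tend to zero, by Lemma \ref{lem:regret}. So $\Pi\to0$, and by Lemma \ref{lem:valid} all variables other than $y_0$ tend to zero. Hence $F(w_t)\to0$.

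(c) For $b\le n^{1/3}$ we have $F_S(w_0)=O(1/T_0)=o(1/b)=o(r_1^2)$. By Theorem \ref{thm:shadow}, GDM stays within $o(r_1)$ of GD. By the proof of (b), it also has $\|y_0\|=o(r_1)$ at all times. Its training loss tends to zero by Lemma \ref{lem:regret}, and we conclude as in (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tight}]
Theorems \ref{thm:upper} and \ref{thm:lower} give everything except the lower bound $\Omega(1/T)$. For this, take $\ell_z(\tau)=c\tau^2/(2T)$ with $\tau_0=1$ and $c$ small. By Lemma \ref{lem:filter}, $\tau_t\in[0,1]$, so each step has length at most $\eta c/T$. Hence $\tau_T\ge1/2$ and $F(w_T)\ge c/(8T)$.
\end{proof}

\end{document}
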